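# Tight Limits on Menu-Based Electric Vehicle Charging with Finitely Many Chargers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, He and Zhou (2024) schedule electric vehicle charging with a menu, which fixes one charging profile for each customer type. They bound the loss of their exponential cone program when chargers are unlimited, but give no guarantee when customers can be blocked. We determine the best possible multiplicative guarantee in that case, for $T$ periods, nonnegative energy prices and one all-period demand charge. An explicit menu that ignores the arrival rates costs $O(T^{1/3})$ times the clairvoyant optimum. Under flat prices, another such menu achieves the factor $\log_2T+4$. Unless P = NP, no polynomial-time algorithm improves the order of the first bound or the leading constant of the second, even against the best menu. These hardness results use polynomially many chargers and some vehicles with exponentially small energy requirements. Unconditionally, and with polynomially bounded data, the worst-case ratio between the best menu and the best adaptive policy is $\Theta(T^{1/3})$, and $(1+o(1))\log_2T$ under flat prices. The capacitated exponential cone program itself can lose a factor arbitrarily close to $T/2$. Our main tool is a construction in which blocking at a single station evaluates monotone Boolean formulas.

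*Key words:* stochastic programming, electric vehicle, demand charge, loss system, hardness of approximation, adaptivity gap

## 1. Introduction

An electric vehicle (EV) charging station pays for the energy it draws and, through a demand charge, for its highest load. Chen, He and Zhou (2024), henceforth CHZ, minimize the expected bill over *menus*: each combination of arrival time, departure time and energy requirement is assigned a charging profile in advance. Potential customers arrive in independent Poisson numbers, and those who find all $C$ chargers occupied are lost.

For $C=\infty$, CHZ approximate this problem by an exponential cone program (ECP) and bound its loss. For $C<\infty$ they derive a second program, ECP-C. It is within about 4% of optimal on their calibrated instances, but they report that they could not prove a guarantee for it (CHZ, §4.2). This leaves open what ECP-C guarantees, what any efficient method could guarantee, and what is lost by using a menu in the first place.

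We answer these questions in terms of the horizon $T$. Our contributions are as follows.

- **ECP-C.** Its menu can cost $T/2-o(1)$ times the optimum, with flat prices and three customer types. Under flat prices, every feasible menu is within a factor $T$.
- **Menus that ignore the arrival rates.** One explicit menu is within $36T^{1/3}$ of the clairvoyant optimum on every realization. Under flat prices, another is within $\log_2L+4$, where $L\le T$ is the longest stay. Both respect the charging speed limit.
- **Matching hardness.** Unless P = NP, no polynomial-time algorithm approximates the best menu within $T^{1/3}/60$ for large $T$. Under flat prices the same holds for $(1-\delta)\log_2T$, for any fixed $\delta>0$.
- **Matching adaptivity gaps.** For large $T$, the best menu can cost $T^{1/3}/24$ times as much as an adaptive policy, and $\log_2T-O(\log\log T)$ times as much under flat prices.

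In the worst case, then, knowing the arrival rates is worth at most a constant factor to an efficient algorithm, and asymptotically nothing under flat prices. The reason is that blocking can turn independent Poisson arrivals into a mixture of arbitrary prescribed scenarios whose weights are hard to compute.

Our lower bounds use heavy blocking and a number of chargers polynomial in $T$, so they do not conflict with the experiments of CHZ. The hardness results also use vehicles with exponentially small (or zero) requirements. They do not exclude the additive guarantees that sampling provides.

We review related work in §2 and state the model in §3. Guarantees are in §4, matching lower bounds in §5, and conclusions in §6. Appendix A contains the remaining proofs.

## 2. Literature Review

Our paper adds to work on the complexity of optimization under uncertainty. Two-stage stochastic programs are #P-hard to solve to high accuracy (Hanasusanto et al. 2016), while sampling attains moderate additive accuracy (Shapiro and Nemirovski 2005). The closest hardness result we know is that of Louth et al. (1994), who show that blocking probabilities in general loss networks are hard to compute and to approximate. Their networks have many resources. We have one pool of identical chargers, and we obtain a tight threshold for the scheduling decision.

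Two ingredients of our reduction have precedents. Our overflow nodes resemble the gates of comparator circuits (Mayr and Subramanian 1992), although their thresholds are random. The list-pruning argument comes from the study of membership comparable sets (Beigel et al. 1995, Ogihara 1995).

Our paper also relates to deadline scheduling. The average-rate rule of Yao et al. (1995) is a menu that ignores arrival rates, and a standard harmonic-sum argument gives it a logarithmic ratio for peak load. Our flat-price bound refines that argument to reach the optimal constant. Bansal et al. (2007) give an $e$-competitive adaptive algorithm for peak load without individual speed limits. Nakahira et al. (2023) optimize distributed charging rules for stationary variance. Menus are also analogous to oblivious routings (Räcke 2002, Azar et al. 2004), which have been studied under independent random demands (Hajiaghayi et al. 2005). We are not aware of an earlier tight ratio for menus when a demand charge is combined with time-of-use (TOU) prices, or of earlier approximation thresholds for the capacitated model.

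**Notation.** We write $[n]=\{1,\dots,n\}$. For a Poisson variable $w$ with mean $\lambda$ and $0<\theta\le1$, we use the Chernoff bounds
$$\mathbb P[w\ge(1+\theta)\lambda]\le e^{-\theta^2\lambda/3},\qquad \mathbb P[w\le(1-\theta)\lambda]\le e^{-\theta^2\lambda/2}.$$

## 3. The Capacitated Scheduling Model

We use the model of CHZ, rescaled so that the charging efficiency and the unit demand charge equal one.

**Types and menus.** A *system* consists of a horizon $T$, prices $e_t\ge0$, a speed limit $K$ and a list of customer types. Type $v$ has window $\mathcal T_v=\{s_v,\dots,\tau_v\}$ and requirement $0<u_v\le K|\mathcal T_v|$. Let $\mathcal V_t=\{v:t\in\mathcal T_v\}$. A menu $\boldsymbol x\in\mathcal X$ satisfies $0\le x_{v,t}\le K$ and $\sum_{t\in\mathcal T_v}x_{v,t}=u_v$. Prices are *flat* if all $e_t$ are equal.

**Total cost.** If $z_v$ vehicles of each type $v$ are admitted, the load and the cost are
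$$f_t(\boldsymbol x,\boldsymbol z)=\sum_{v\in\mathcal V_t}x_{v,t}z_v,\qquad c(\boldsymbol x,\boldsymbol z)=\max_t f_t(\boldsymbol x,\boldsymbol z)+\sum_te_tf_t(\boldsymbol x,\boldsymbol z).$$
The clairvoyant optimum is $\mathrm{OPT}(\boldsymbol z)=\min_{\boldsymbol x\in\mathcal X}c(\boldsymbol x,\boldsymbol z)$. Giving different profiles to vehicles of one type gains nothing, since the profiles can be averaged. Both $c(\boldsymbol x,\cdot)$ and $\mathrm{OPT}$ are nondecreasing, subadditive and positively homogeneous.

**Arrivals.** An *instance* is a system together with a capacity $C$ and rates $\boldsymbol\lambda$. Its data are rational and written in binary. The offered counts $\tilde w_v$ are independent Poisson variables with means $\lambda_v$. Arrivals are admitted while chargers are free, and each holds its charger throughout its window. If $v$ is the only type arriving in period $s_v$, then
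$$\tilde z_v=\min\Big\{\tilde w_v,\ C-\sum_{v':\,s_{v'}<s_v\le\tau_{v'}}\tilde z_{v'}\Big\}.$$
Our lower-bound instances have at most one type arriving per period, and our upper bounds hold for every $\boldsymbol z$. No result depends on how ties between types are broken.

**Benchmarks.** The best menu has cost $\pi^*=\min_{\boldsymbol x\in\mathcal X}\mathbb E[c(\boldsymbol x,\tilde{\boldsymbol z})]$. Let $\pi^A$ be the infimum of the expected cost over *adaptive* policies. These may base the charging in period $t$ on all admissions through period $t$, but they control neither admissions nor departures. Thus
$$\mathbb E[\mathrm{OPT}(\tilde{\boldsymbol z})]\le\pi^A\le\pi^*.$$
The *oblivious ratio* of a menu is $\rho(\boldsymbol x)=\sup_{\boldsymbol z\ge\boldsymbol 0,\,\boldsymbol z\ne\boldsymbol 0}c(\boldsymbol x,\boldsymbol z)/\mathrm{OPT}(\boldsymbol z)$, and that of a system is $\rho^*=\min_{\boldsymbol x}\rho(\boldsymbol x)$. For all $C$ and $\boldsymbol\lambda$,
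$$\pi^*\le\mathbb E[c(\boldsymbol x,\tilde{\boldsymbol z})]\le\rho(\boldsymbol x)\,\pi^A\le\rho(\boldsymbol x)\,\pi^*.\tag{1}$$

## 4. Performance Guarantees

### 4.1. The Exponential Cone Approximation

CHZ define $\mathcal F$ as the set of distributions that are supported on $\{\boldsymbol z\ge\boldsymbol 0:\sum_{v\in\mathcal V_t}z_v\le C\ \forall t\}$ and satisfy $\ln\mathbb E[e^{\boldsymbol\theta'\tilde{\boldsymbol z}}]\le\sum_v\lambda_v(e^{\theta_v}-1)$ for all $\boldsymbol\theta\ge\boldsymbol 0$. Let $\psi(\boldsymbol x)$ be the objective of ECP-C, minimized over all variables except $\boldsymbol x$. For zero energy prices, the proofs of their Proposition 3 and Theorem 2 give
$$\sup_{\mathbb P\in\mathcal F}\mathbb E_{\mathbb P}[c(\boldsymbol x,\tilde{\boldsymbol z})]\le\psi(\boldsymbol x)\le\max_tf_t(\boldsymbol x,\boldsymbol\lambda)+\mu\ln\sum_t\exp\Big(\sum_{v\in\mathcal V_t}\lambda_v\phi(x_{v,t}/\mu)\Big)\tag{2}$$
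for every $\mu>0$, where $\phi(\theta)=e^\theta-1-\theta$.

**Proposition 1.** *Fix $T\ge3$. There are three-type instances with zero energy prices, indexed by $m\to\infty$, with the following property. If $\psi$ satisfies (2) and $\psi(\boldsymbol x)\le\inf\psi+o(1)$, then $\mathbb E[c(\boldsymbol x,\tilde{\boldsymbol z})]\ge(T/2-o(1))\pi^*$.*

The proposition covers both ECP-C and the exact distributionally robust problem over $\mathcal F$. It is tight within a factor of two, because any schedule's peak lies between $1/T$ times the total energy and the total energy.

### 4.2. The Time-of-Use Case

We let each vehicle use its cheapest periods, but lower its speed when its window offers many inexpensive periods.

Let $R=2^r$ be the smallest power of two with $R^3\ge T$, and put
$$n_v(j)=\big|\{t\in\mathcal T_v:e_t<1/(R4^j)\}\big|.$$
The *class* $j_v$ is the smallest $j\in\{0,\dots,r-1\}$ with $n_v(j)\le R2^{j+1}$, or $r$ if there is none. If $j=j_v\ge1$, then $n_v(j-1)>R2^j\ge4^j$. Writing $\hat e_v$ for the $4^j$-th lowest price in $\mathcal T_v$, we then have
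$$|\mathcal T_v|>R2^j\ge4^j,\qquad \hat e_v<4/(R4^j)\le1/R.\tag{3}$$
The menu $\boldsymbol x^{\rm tou}$ fills the periods of $\mathcal T_v$ in order of increasing price, at speed $\min\{K,u_v/4^{j_v}\}$, until $u_v$ is delivered. It is feasible by (3).

**Theorem 1.** *In every system, $\rho(\boldsymbol x^{\rm tou})\le36T^{1/3}$.*

*Proof.* Fix $\boldsymbol z$, and let $\boldsymbol y$ attain $\mathrm{OPT}(\boldsymbol z)$ with peak $D$ and energy charge $E$. The total energy satisfies $\sum_vz_vu_v\le TD\le R^3D$.

*Demand charge.* For every $t$,
$$f_t(\boldsymbol x^{\rm tou},\boldsymbol z)\le\sum_{v\in\mathcal V_t}\sum_{s\in\mathcal T_v}4^{-j_v}z_vy_{v,s}.$$
Class $r$ contributes at most $R^3D/R^2=RD$.

For $j<r$, the union of the class-$j$ windows containing $t$ is covered by two of them. It therefore contains at most $R2^{j+2}$ periods $s$ with $e_s<1/(R4^j)$. The terms with these $s$ contribute at most $4R2^{-j}D$.

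Every remaining term has $4^{-j_v}\le Re_s$, so these terms total at most $RE$. The peak is thus at most $RE+9RD$.

*Energy charge.* We split the types into three groups.

(i) If $j_v=0$ or $u_v/4^{j_v}\ge K$, the menu minimizes the energy charge of type $v$ over all feasible profiles. The type pays no more than under $\boldsymbol y$.

(ii) Every other type pays at most $\hat e_v$ per unit. Those with $\hat e_v\le1/R^2$ together pay at most $RD$.

(iii) Consider the remaining types of class $j\ge1$, and let $\mathcal B=\{s:e_s\le1/R^2\}$. Each of their windows contains fewer than $4^j$ periods of $\mathcal B$. Take a minimal subfamily of these windows with the same union. No period lies in three of its members, so by (3) it has at most $2T/(R2^j)$ members. The union therefore contains at most $2R^22^j$ periods of $\mathcal B$.

These types pay at most $\sum_{v,s}\hat e_vz_vy_{v,s}$. By (3), the terms with $s\in\mathcal B$ total at most
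$$\frac{4}{R4^j}\cdot2R^22^j\cdot D=8R2^{-j}D.$$
For $s\notin\mathcal B$ we have $\hat e_v\le1/R\le Re_s$.

Summing over the groups and over $j\ge1$ bounds the energy charge by $RE+9RD$. The total cost is at most $18R(D+E)$, and $R<2T^{1/3}$. □

**Remark 1.** The proof also bounds the ratio by $36\theta T^{1/3}$ for any menu satisfying $x_{v,t}\le\theta u_v/4^{j_v}$ and $\sum_te_tx_{v,t}\le\theta\sum_te_tx^{\rm tou}_{v,t}$ for all types. For any $\theta\ge1$, adding these linear constraints to ECP-C gives it that guarantee.

### 4.3. The Flat-Price Case

Let $\kappa=2\ln2$ and $\ell=|\mathcal T_v|$. If $u_v\le K\ell\ln2$, set
$$x^{\rm flat}_{v,t}=\frac{u_v}{\kappa}\int_{t-s_v}^{t-s_v+1}\frac{d\theta}{\max\{\theta,\ell-\theta\}}.$$
These entries sum to $u_v$ and are at most $u_v/(\ell\ln2)\le K$. Otherwise, set $x^{\rm flat}_{v,t}=u_v/\ell$.

**Theorem 2.** *Under flat prices, $\rho(\boldsymbol x^{\rm flat})\le\log_2L+4$, where $L=\max_v|\mathcal T_v|$.*

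For a long stay with enough slack, this menu charges about twice as fast in the middle of the window as at its ends.

## 5. Matching Lower Bounds

We first find lists of scenarios that no single menu serves well. We then show that blocking can generate these scenarios from independent Poisson arrivals.

### 5.1. Hard Lists of Scenarios

A system is *separated* if its arrival periods are distinct and no period $\tau_v+1$ is an arrival period. A list of nonzero, nonnegative integer vectors $\boldsymbol a^1,\dots,\boldsymbol a^S$ is *$\rho$-hard* if
$$\sum_jc(\boldsymbol x,\boldsymbol a^j)\ge\rho\sum_j\mathrm{OPT}(\boldsymbol a^j)\qquad\forall\boldsymbol x\in\mathcal X.\tag{4}$$
Its *weight* is $W=\sum_j\|\boldsymbol a^j\|_1$.

**Proposition 2.**

*(a) For every integer $R\ge1$, some separated system with horizon $R^3+R^2$ has an $(R/3)$-hard list with $S=R^2+R$ and $W=R^3+R^2$.*

*(b) For every sufficiently large integer $h$, some separated system with zero energy prices and horizon $2^h$ has an $(h-2\log_2h-7)$-hard list with $S\le2^h$ and $W\le4h^22^h$.*

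*(c) Every system has a $\rho$-hard list for every $\rho<\rho^*$.*

*In (a) and (b), the construction time, the nonzero data and their reciprocals are polynomially bounded in the horizon.*

### 5.2. Generating Scenarios by Blocking

An *extension* of a system is an instance obtained by prefixing extra periods, all priced at $e_1$, and adding *auxiliary* types with a common requirement $u_0$. We also permit $u_0=0$, which describes vehicles that only park. Vectors indexed by the original types are padded with zeros.

A *monotone formula* is a nonempty conjunction of nonempty clauses, each a disjunction of unnegated variables.

**Theorem 3.** *Take a separated system with horizon $T_0$, nonzero nonnegative integer vectors $\boldsymbol a^1,\dots,\boldsymbol a^S$, and monotone formulas $\Phi_1,\dots,\Phi_S$ on disjoint sets of variables. Let $\alpha_j$ be the probability that $\Phi_j$ holds when each variable $i$ is true independently with rational probability $p_i\in(0,1/4]$. Suppose $\sum_j\alpha_j\le\varepsilon\le1/10$, with $\varepsilon$ rational. Let $N$ be the number of variable occurrences plus $\sum_j\|\boldsymbol a^j\|_1$.*

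*There are an integer $m\ge1$ and an extension with $T\le T_0+10N$ such that every menu $\boldsymbol x$ satisfies*
$$(1-4\varepsilon)\,m\sum_j\alpha_jc(\boldsymbol x,\boldsymbol a^j)\le\mathbb E[c(\boldsymbol x,\tilde{\boldsymbol z})]\le(1+2\varepsilon)\,m\sum_j\alpha_jc(\boldsymbol x,\boldsymbol a^j),\tag{5}$$
*and*
$$\pi^A\le(1+2\varepsilon)\,m\sum_j\alpha_j\mathrm{OPT}(\boldsymbol a^j).\tag{6}$$
*The construction time, the capacity and the rates are polynomially bounded in $N$, $1/\varepsilon$ and the input length. The requirement $u_0$ may be any number in $[0,\zeta]$, where $\zeta>0$ is defined in (7).*

The proof needs random events that release either no chargers or many. A difference of two large Poisson variables provides them.

**Lemma 1.** *Let $p\in(0,1/4]$ be rational. Let $m$, $Q$ and $1/\sigma\ge10$ be positive integers with $Qe^{-m/2}\le\sigma p/4$, and put $M=m(4Q/\sigma)^2$. In time polynomial in $M$ and the length of $p$, one can find a rational $\mu\in[M,3M]$ such that independent Poisson variables $A,B$ with means $M,\mu$ satisfy*
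$$(1-\sigma)p\le\mathbb P[A-B\ge Q]\le\mathbb P[A-B\ge1]\le p.$$

*Proof of Theorem 3.*

**Step 1: Parameters.** Put
$$\sigma=1/\lceil N/\varepsilon\rceil,\quad g=8Nm,\quad Q=2Ng,\quad M=m(4Q/\sigma)^2,\quad C=2NM.$$
For the original system, let $\bar u=\max_vu_v$, $\bar e=1+\max_te_t$ and $c_0=\min_vu_v/T_0$. Note that $\mathrm{OPT}(\boldsymbol a^j)\ge c_0$. Let $\underline p=\min_j\prod_{i\in\Phi_j}p_i$, which is at most every $p_i$ and every $\alpha_j$. Define
$$\zeta=\frac{\varepsilon\,\underline p\,c_0}{2\bar eCT}.\tag{7}$$
Since $\zeta\le c_0\le K$, every auxiliary type will be feasible. The horizon $T$ will not depend on $m$. Choose $m$ so that
$$Qe^{-m/2}\le\sigma\underline p/4,\qquad 2Te^{-\sigma^2m/3}\le\zeta/\bar u.\tag{8}$$
Because $Q$ and $C$ grow only polynomially with $m$, a polynomially bounded $m$ suffices.

**Step 2: The station as an overflow network.** An *overflow node* has a Poisson threshold $w$ and two outgoing edges. On total input $n$, its *kept* edge carries $\min\{n,w\}$ and its *overflow* edge carries $(n-w)^+$. Consider nodes $1,\dots,H$, where node 1 has input $C$. Each edge leads to a later node, leads to an original type, or is discarded.

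To realize such a network, prefix $2H$ periods, renumber time, and create the following arrivals.

- The kept edge of node $k$ is an auxiliary type arriving in period $2k-1$. Its rate is the mean of the threshold.
- The overflow edge of node $k$ is an auxiliary type arriving in period $2k$, with rate $2C$.
- An edge has departure period $2k'-2$ if it leads to node $k'$, $s_v-1$ if it leads to type $v$, and $T$ if it is discarded.
- Every original type has rate $2C$.
- In each period of the form $\tau_v+1\le T$, with $v$ original, one auxiliary *clearing* type arrives with rate $2C$ and stays through $T$.

By separation, at most one type arrives in each period. Let $\mathcal G$ be the event that $|\tilde w_v-\lambda_v|\le\sigma\lambda_v$ for all types. Every rate will be at least $m$, so (8) gives $\mathbb P[\mathcal G^c]\le\zeta/\bar u$.

On $\mathcal G$, a type with rate $2C$ takes all free chargers. The station is therefore full in every even prefixed period. For $k\ge2$, the chargers free at the start of period $2k-1$ are exactly those released by edges leading to node $k$. By induction, the admitted counts of the edge types equal the network flows.

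After period $2H$, chargers released by original types are taken at once by clearing types. Hence each original type admits exactly the total flow on the edges leading to it.

**Step 3: The network.** A *chain* is a sequence of nodes in which each overflow edge feeds the next node and the last overflow edge is discarded. Its outputs are its kept edges. Each output is at most its threshold, with equality for all outputs if the input is at least the sum of the thresholds. All outputs are zero if the input is zero.

We use the following six layers, and describe their behavior on $\mathcal G$.

1. *Supply.* A chain starting at node 1 has one node of mean $M$ for each variable $i$. Its thresholds $A_i$ sum to at most $C$, so its outputs are the $A_i$.

2. *Sources.* The output $A_i$ enters a node with threshold $B_i$, whose mean is given by Lemma 1 with $p=p_i$. The kept edge is discarded. On the whole probability space, define
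$$\xi_i^-=\mathbf 1\{A_i-B_i\ge Q\},\qquad\xi_i^+=\mathbf 1\{A_i-B_i\ge1\}.$$
These pairs are independent across $i$.

3. *Copies.* The overflow $(A_i-B_i)^+$ enters a chain with one node of mean $g$ for each occurrence of $i$. Each output is at least $(1-\sigma)g$ if $\xi_i^-=1$, and is zero if $\xi_i^+=0$.

4. *Clauses.* Each clause has a node of mean $g$, fed by the copies for its occurrences. Its overflow is discarded. Its kept flow is at most $(1+\sigma)g$. This flow is at least $(1-\sigma)g$ if $\boldsymbol\xi^-$ satisfies the clause, and is zero if $\boldsymbol\xi^+$ does not.

5. *Conjunctions.* If $\Phi_j$ has $k$ clauses, their kept flows enter a node of mean $(k-\frac12)g$, whose kept edge is discarded. Note that $2k\sigma\le1/5$. If $\Phi_j(\boldsymbol\xi^+)=0$, the input is at most
$$(k-1)(1+\sigma)g\le(1-\sigma)(k-\tfrac12)g,$$
so nothing overflows. If $\Phi_j(\boldsymbol\xi^-)=1$, the overflow is at least
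$$k(1-\sigma)g-(1+\sigma)(k-\tfrac12)g\ge g/4=2Nm.$$

6. *Deliveries.* This overflow enters a chain of $\|\boldsymbol a^j\|_1$ nodes of mean $m$, whose thresholds sum to at most $2Nm$. Exactly $a^j_v$ of its outputs lead to type $v$.

There are at most $5N$ nodes, so $T\le T_0+10N$. Let $\tilde{\boldsymbol z}^\circ$ be the admitted vector restricted to the original types. On $\mathcal G$,
$$(1-\varepsilon)m\sum_j\Phi_j(\boldsymbol\xi^-)\,\boldsymbol a^j\le\tilde{\boldsymbol z}^\circ\le(1+\varepsilon)m\sum_j\Phi_j(\boldsymbol\xi^+)\,\boldsymbol a^j.\tag{9}$$

**Step 4: Expected costs.** At most $CT$ vehicles are admitted, and each unit of energy adds at most $\bar e$ to the cost. Under any policy, the auxiliary vehicles and the event $\mathcal G^c$ therefore add at most
$$\bar eCT\big(\zeta+\bar u\,\mathbb P[\mathcal G^c]\big)\le\varepsilon\underline pc_0\le\varepsilon m\sum_j\alpha_j\mathrm{OPT}(\boldsymbol a^j)$$
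to the expected cost. Lemma 1 and monotonicity give $\mathbb P[\Phi_j(\boldsymbol\xi^+)=1]\le\alpha_j$. The upper bound in (5) now follows from (9) and subadditivity.

For (6), the policy observes the first $2H$ periods and totals the admitted counts on the edges leading to each original type. It then uses a menu that is optimal for this vector. On $\mathcal G$ the vector equals $\tilde{\boldsymbol z}^\circ$, so the same calculation applies with $\mathrm{OPT}$ in place of $c(\boldsymbol x,\cdot)$.

For the lower bound, let $\mathcal E_j$ be the event that $\boldsymbol\xi^-$ satisfies $\Phi_j$ and no other formula. By Lemma 1, we can generate $\boldsymbol\xi^-$ from Bernoulli variables with means $p_i$ by switching each true variable off independently with probability at most $\sigma$. The formulas have disjoint variables, so
$$\mathbb P[\mathcal E_j]\ge(1-\sigma)^N\alpha_j\Big(1-\sum_{j'}\alpha_{j'}\Big)\ge(1-\varepsilon)^2\alpha_j.$$
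Since $\mathbb P[\mathcal G^c]\le\varepsilon\alpha_j$, we get $\mathbb P[\mathcal E_j\cap\mathcal G]\ge(1-3\varepsilon)\alpha_j$. These events are disjoint. By (9), the cost on $\mathcal E_j\cap\mathcal G$ is at least $(1-\varepsilon)m\,c(\boldsymbol x,\boldsymbol a^j)$. Summing over $j$ proves the lower bound in (5). □

### 5.3. The Value of Adaptive Charging

**Theorem 4.** *For every sufficiently large $T$, some instance has $\pi^*/\pi^A\ge T^{1/3}/24$, and some flat-price instance has $\pi^*/\pi^A\ge\log_2T-O(\log\log T)$. In both, all nonzero data and their reciprocals are polynomially bounded in $T$.*

*Proof.* Apply Theorem 3 to a $\rho$-hard list, with $u_0=\zeta$. Let each $\Phi_j$ be a single variable of probability $\varepsilon/S$. Then $N=S+W$, and (4)–(6) give
$$\frac{\pi^*}{\pi^A}\ge\frac{1-4\varepsilon}{1+2\varepsilon}\,\rho.$$
With Proposition 2(a) and $\varepsilon=1/10$, the ratio is at least $R/6$ and the horizon is at most $42R^3$. With Proposition 2(b) and $\varepsilon=1/h$, the ratio is at least $h-O(\log h)$ and the horizon is at most $51h^22^h$.

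Take the largest $R$ or $h$ for which the horizon bound is at most $T$, and append unused periods. For large $T$ we have $R\ge T^{1/3}/4$ and $h=\log_2T-O(\log\log T)$. Finally, $\underline p=\varepsilon/S$, so $1/\zeta$ is polynomially bounded. □

By (1) and Theorems 1 and 2, the worst-case value of $\pi^*/\pi^A$ is therefore $\Theta(T^{1/3})$, and $(1+o(1))\log_2T$ under flat prices.

### 5.4. The Hardness of Finding a Good Menu

The next theorem compares an algorithm only with the best menu, and reaches the same thresholds. An algorithm has *guarantee* $\gamma$ on an instance if it returns a menu with expected cost at most $\gamma\pi^*$.

**Theorem 5.** *Unless P = NP, no polynomial-time algorithm has any of the following guarantees:*

*(a) $T^{1/3}/60$ on all instances with sufficiently large $T$;*

*(b) $(1-\delta)\log_2T$ on all flat-price instances with sufficiently large $T$, for a fixed $\delta\in(0,1)$;*

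*(c) a constant smaller than $\rho^*$ on all extensions, with $u_0=0$, of a fixed separated system whose oblivious ratio is $\rho^*$.*

*Parts (a) and (b) hold with $C$ and all rates polynomially bounded in $T$, and with all requirements positive, some being exponentially small. Unless NP ⊆ BPP, all three parts extend to randomized algorithms whose guarantee holds in expectation.*

When $u_0=0$, the best oblivious menu of the original system costs at most $\rho^*\pi^A$ on every extension. Part (c) thus identifies the exact approximation threshold for the extensions of each separated system, whatever its tariff.

## 6. Conclusions and Future Work

With finitely many chargers, the best polynomial-time guarantee for the model of CHZ is $\Theta(T^{1/3})$, and $(1+o(1))\log_2T$ under flat prices, unless P = NP. Menus that ignore the arrival rates attain both bounds. The same expressions give the worst-case value of adaptive charging. ECP-C alone can lose a factor linear in $T$, but the linear constraints in Remark 1 give it the optimal order for general tariffs.

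Better multiplicative guarantees require further assumptions. Two natural cases remain open: stations with few chargers, and stations at which every customer type is admitted with high probability. The leading constant under TOU prices is also open, and we have not optimized ours for practical horizons.

## References

Azar Y, Cohen E, Fiat A, Kaplan H, Räcke H (2004) Optimal oblivious routing in polynomial time. *Journal of Computer and System Sciences* 69(3).

Bansal N, Kimbrel T, Pruhs K (2007) Speed scaling to manage energy and temperature. *Journal of the ACM* 54(1).

Beigel R, Kummer M, Stephan F (1995) Approximable sets. *Information and Computation* 120(2).

Chen L, He L, Zhou Y (2024) An exponential cone programming approach for managing electric vehicle charging. *Operations Research* 72(5).

Hajiaghayi MT, Kim JH, Leighton T, Räcke H (2005) Oblivious routing in directed graphs with random demands. *Proceedings of STOC*.

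Hanasusanto GA, Kuhn D, Wiesemann W (2016) A comment on "Computational complexity of stochastic programming problems." *Mathematical Programming* 159.

Louth G, Mitzenmacher M, Kelly F (1994) Computational complexity of loss networks. *Theoretical Computer Science* 125:45–59.

Mayr EW, Subramanian A (1992) The complexity of circuit value and network stability. *Journal of Computer and System Sciences* 44(2).

Nakahira Y, Ferragut A, Wierman A (2023) Generalized exact scheduling: A minimal-variance distributed deadline scheduler. *Operations Research* 71(2).

Ogihara M (1995) Polynomial-time membership comparable sets. *SIAM Journal on Computing* 24(5).

Räcke H (2002) Minimizing congestion in general networks. *Proceedings of FOCS*.

Shapiro A, Nemirovski A (2005) On complexity of stochastic programming problems. *Continuous Optimization* (Springer), 111–146.

Yao F, Demers A, Shenker S (1995) A scheduling model for reduced CPU energy. *Proceedings of FOCS*.

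## Appendix A: Proofs

**Proof of Proposition 1.** Take $K=1$, $C=4m$ and the following types.

| Type | Window | Requirement | Rate |
|---|---|---|---|
| 1 | $\{1,\dots,T\}$ | $2/m$ | $m$ |
| 2 | $\{2,\dots,T\}$ | $1/m^2$ | $8m$ |
| 3 | $\{3,\dots,T\}$ | $(T-2)/m$ | $m$ |

Consider the menu that splits type 1 equally between periods 1 and 2 and charges the other types uniformly. All its entries are at most $1/m$. Apply (2) with $\mu=m^{-1/2}$, using $\phi(\theta)\le\theta^2$ on $[0,1]$. This gives
$$\inf\psi\le1+8/m+(\ln T+10)/\sqrt m=1+o(1).$$

The point mass at $(m,0,m)$ belongs to $\mathcal F$. Hence the menu $\boldsymbol x$ in the statement satisfies $m(x_{1,t}+x_{3,t})\le1+o(1)$ for all $t\ge3$. Summing over these periods gives $m\sum_{t\ge3}x_{1,t}=o(1)$, so $m\max\{x_{1,1},x_{1,2}\}\ge1-o(1)$. Since $\mathbb E[\tilde z_1]=(1-o(1))m$, the expected cost of $\boldsymbol x$ is at least $1-o(1)$.

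Type 3 is admitted only if $\tilde w_2<4m$, which has probability at most $e^{-m}$. Charging all types uniformly therefore gives $\pi^*\le2/T+4/m+4e^{-m}$. □

**Proof of Theorem 2.** Let $\omega(0)=2$ and $\omega(i)=1/(\kappa i)$ for $i\ge1$. We claim that for every $\boldsymbol y\in\mathcal X$ and $t\in\mathcal T_v$,
$$x^{\rm flat}_{v,t}\le\sum_{s\in\mathcal T_v}\omega(|s-t|)\,y_{v,s}.\tag{10}$$

Suppose first that $u_v\le K\ell\ln2$. Throughout the integral defining $x^{\rm flat}_{v,t}$, we have $\max\{\theta,\ell-\theta\}\ge|s-t|$ for every $s\in\mathcal T_v$. Thus $x^{\rm flat}_{v,t}\le u_v\omega(|s-t|)$, which also holds trivially for $s=t$. Averaging with weights $y_{v,s}/u_v$ gives (10).

Otherwise, the probability vector $(y_{v,s}/u_v)_s$ has entries at most $1/(\ell\ln2)$. Rank the periods by decreasing distance from $t$. The period of rank $i$ is at distance at most $\ell-i$. Spreading the mass of rank $i$ uniformly over $[i-1,i]$ gives a density bounded by $1/(\ell\ln2)$, so the mean rank is at least $(\ell\ln2)/2$. The mean distance is therefore at most $\ell(1-\frac12\ln2)\le\ell/\kappa$.

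We have $\omega(i)\ge2/\ell-\kappa i/\ell^2$ for all $i\ge0$, by the arithmetic–geometric mean inequality when $i\ge1$. The right side of (10) is thus at least $u_v/\ell$, which proves the claim.

Multiplying (10) by $z_v$ and summing over $v\in\mathcal V_t$ gives
$$f_t(\boldsymbol x^{\rm flat},\boldsymbol z)\le\Big(2+\frac2\kappa\sum_{i=1}^{L-1}\frac1i\Big)\max_sf_s(\boldsymbol y,\boldsymbol z)\le(\log_2L+4)\max_sf_s(\boldsymbol y,\boldsymbol z).$$
Under flat prices, all menus have the same energy charge. □

**Proof of Proposition 2.** (a) Take $R^2$ disjoint windows of length $R$, each followed by one unused period. Each window carries one type with requirement 1, and $K=1$. The price is 0 in the first period of each window and $1/R$ elsewhere. This system is separated. List the $R^2$ unit vectors and $R$ copies of the all-ones vector.

Suppose a menu delivers $y_v$ in the first period of window $v$. It costs at least $y_v$ on the $v$-th unit vector, and at least $\sum_v(1-y_v)/R$ on the all-ones vector. Its total over the list is at least $R^2$.

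Uniform charging costs at most $2/R$ on a unit vector. Charging only in zero-price periods costs 1 on the all-ones vector. The optima therefore total at most $3R$.

(b) Let $n=2^h$ and $K=n$. Let $q$ be the power of two with $2h<q\le4h$. For each *scale* $k$ with $q^2\le2^k\le n$, put $b_k=2^k/q$. Create one type with requirement $b_k$ for every interval in $[n]$ that has length $2^k-1$ and first period congruent to $2k$ modulo $b_k$.

Since $q$ divides $b_k$ and $2k<q$, different scales have different arrival periods. All arrival periods are even and all periods $\tau_v+1$ are odd, so the system is separated.

List the indicator vectors $\boldsymbol a^t$ of the nonempty sets $\mathcal V_t$. Each contains at most $q$ types per scale, so $W\le4h^2n$. The requirements at scale $k$ total at least $n-2^k$. Hence every menu satisfies
$$\sum_tc(\boldsymbol x,\boldsymbol a^t)\ge\sum_tf_t(\boldsymbol x,\boldsymbol a^t)=\sum_vu_v\ge(h-2\log_2q-1)\,n.\tag{11}$$

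We next show that $\mathrm{OPT}(\boldsymbol a^t)\le1+4/q$. The speed limit never binds, and any union of windows containing $t$ is an interval. By the max-flow min-cut theorem, it suffices to check, for each interval $J\ni t$, that the types in $\mathcal V_t$ with windows inside $J$ require at most $(1+4/q)|J|$.

Let $N_k$ count all intervals of length $2^k-1$ that lie in $J$ and contain $t$. Their first periods are consecutive, so the types among them require at most $N_k+b_k$. There are no such intervals unless $2^k\le|J|+1$.

Extend each counted interval by one period to the right, and map it to its endpoint farther from $t$. That endpoint is at a distance in $[2^{k-1},2^k-1]$ from $t$, so it determines $k$ and then the interval. The possible endpoints are the periods of $J$ other than $t$ and the period just after $J$. Thus $\sum_kN_k\le|J|$, and the total requirement is at most
$$|J|+2(|J|+1)/q\le(1+4/q)|J|.$$
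Together with (11), this gives (4) with ratio at least $(h-2\log_2h-5)/(1+2/h)\ge h-2\log_2h-7$.

(c) The set $\{\boldsymbol z\ge\boldsymbol 0:\mathrm{OPT}(\boldsymbol z)\le1\}$ is bounded. Introducing variables for the products $z_vx_{v,t}$ expresses it as a projection of a rational polyhedron, so it is a rational polytope. Let $\boldsymbol b^i$ be its nonzero vertices. By convexity and homogeneity, $\rho(\boldsymbol x)=\max_ic(\boldsymbol x,\boldsymbol b^i)$.

The minimax theorem gives a probability vector $(\theta_i)$ with $\sum_i\theta_ic(\boldsymbol x,\boldsymbol b^i)\ge\rho^*$ for all $\boldsymbol x$. Since $\mathcal X$ is compact, a nearby rational probability vector satisfies this with $\rho$ in place of $\rho^*$. Also, $\sum_i\theta_i\mathrm{OPT}(\boldsymbol b^i)\le1$. Multiplying the nonzero vectors $\theta_i\boldsymbol b^i$ by a common denominator gives the list. □

**Proof of Lemma 1.** Write $F_\mu(k)=\mathbb P[A-B\ge k]$. By symmetry, $F_M(1)=(1-\mathbb P[A=B])/2>1/4$. Also,
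$$F_{3M}(1)\le\mathbb P[A\ge2M]+\mathbb P[B\le2M]\le2e^{-M/6}\le p/2.$$

Increase $\mu$ from $M$ to $3M$ in steps of $\sigma/8$. Each step adds to $B$ an independent Poisson variable that is zero with probability at least $1-\sigma/8$. It therefore multiplies $F_\mu(1)$ by at least that factor. Hence some grid point has
$$(1-\sigma/4)p\le F_\mu(1)\le(1-\sigma/8)p.$$
By truncating the Poisson series, we can evaluate $F_\mu(1)$ to accuracy $\sigma p/16$ at every grid point within the stated time. This locates a grid point with $(1-\sigma/2)p\le F_\mu(1)\le p$.

Put $\gamma=\sigma/(4Q)$, so that $\mathbb P[B\le(1-\gamma)\mu]\le e^{-m/2}$. The Poisson identity $\mathbb E[Bf(B)]=\mu\,\mathbb E[f(B+1)]$ gives
$$F_\mu(k+1)=\frac1\mu\mathbb E\big[B\,\mathbf 1\{A-B\ge k\}\big]\ge(1-\gamma)F_\mu(k)-e^{-m/2}.$$
Iterating, we obtain
$$F_\mu(Q)\ge(1-\sigma/4)(1-\sigma/2)p-Qe^{-m/2}\ge(1-\sigma)p.\qquad\square$$

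**Proof of Theorem 5.** We reduce from minimum vertex cover. For a monotone formula $\Psi$, let $\mathrm{vc}(\Psi)$ be the least number of true variables in a satisfying assignment. Given a graph with at least one edge, let $\nu$ be twice its number of edges, increased to a large constant if necessary.

Take a separated system with a $\rho$-hard list of length $S$ and weight $W$, and a rational $\varepsilon\in(0,1/10]$. Suppose an algorithm has guarantee $(1-8\varepsilon)\rho$ on the extensions constructed below.

*Deleting one formula.* Let $\Psi_1,\dots,\Psi_S$ be monotone formulas with at most $\nu$ occurrences each. We show how to delete one of them without changing $\min_j\mathrm{vc}(\Psi_j)$.

In the notation of the proof of Theorem 3, put $\Gamma=\bar e\bar uW/c_0$. Then $c(\boldsymbol x,\boldsymbol a^j)\le\Gamma\,\mathrm{OPT}(\boldsymbol a^{j'})$ for all $\boldsymbol x,j,j'$. Let $\beta=\varepsilon/(2^\nu S\Gamma)$.

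Rename variables so that the formulas share none, and give each variable probability $\beta^S$. Let $\Phi_j$ be the conjunction of $\Psi_j$ with a new variable of probability $\beta^j$. Then $\sum_j\alpha_j\le S\beta\le\varepsilon$, and
$$\beta^{k_j}\le\alpha_j\le2^\nu\beta^{k_j},\qquad k_j=S\cdot\mathrm{vc}(\Psi_j)+j.$$
The integers $k_j$ are distinct. Their minimizer $j^*$ also minimizes $\mathrm{vc}(\Psi_j)$, and $\alpha_j\le\varepsilon\alpha_{j^*}/(S\Gamma)$ for $j\ne j^*$.

Build the extension of Theorem 3, which has $N\le S(\nu+1)+W$. Applying (5) to a menu that is optimal for $\boldsymbol a^{j^*}$ gives
$$\pi^*\le(1+2\varepsilon)(1+\varepsilon)\,m\,\alpha_{j^*}\mathrm{OPT}(\boldsymbol a^{j^*}).$$
By the lower bound in (5), the algorithm's menu $\boldsymbol x$ therefore satisfies
$$\frac{c(\boldsymbol x,\boldsymbol a^{j^*})}{\mathrm{OPT}(\boldsymbol a^{j^*})}\le\frac{(1-8\varepsilon)(1+2\varepsilon)(1+\varepsilon)}{1-4\varepsilon}\,\rho\le(1-\varepsilon)\rho.\tag{12}$$
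Compute each $\mathrm{OPT}(\boldsymbol a^j)$ by linear programming, and choose $j$ to maximize $c(\boldsymbol x,\boldsymbol a^j)/\mathrm{OPT}(\boldsymbol a^j)$. By (4), this maximum is at least $\rho$. Thus $j\ne j^*$, and we may delete $\Psi_j$.

*Solving vertex cover.* Maintain a collection of formulas. Initially it contains only the formula with one clause $(i\vee i')$ for each edge $\{i,i'\}$. Process the edges in turn. For the current edge, replace every formula by two copies, in which its clause becomes $(i)$ and $(i')$, respectively. This preserves the minimum of $\mathrm{vc}$ over the collection. While at least $S$ formulas remain, apply the deletion step to $S$ of them.

The collection never exceeds $2S$ formulas. At the end every clause is a single variable, so $\mathrm{vc}$ is the number of distinct variables. This computes the size of a minimum vertex cover with $O(\nu S)$ calls to the algorithm.

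*Choosing the list.* For (a), use Proposition 2(a) with $R=\nu$ and $\varepsilon=1/10$. Then $R^3\le T\le62R^3$, so $(1-8\varepsilon)\rho=R/15\ge T^{1/3}/60$.

For (b), we may take $\delta$ rational. Use Proposition 2(b) with $h=\lceil(2/\delta)\log_2\nu\rceil$ and $\varepsilon=\delta/20$. Then $2^h\le T=O(2^h(\nu+h^2))$. For large $\nu$,
$$(1-\delta)\log_2T\le(1-\delta/2+o(1))h\le(1-8\varepsilon)\rho.$$

In both cases take $u_0=\zeta$. The encoding lengths are polynomial in $T$, which is polynomial in $\nu$. Theorem 3 then gives the stated bounds on $C$ and the rates.

For (c), take $u_0=0$. By Proposition 2(c), fix a list and an $\varepsilon$ for which $(1-8\varepsilon)\rho$ exceeds the claimed constant. In all three cases the reduction runs in polynomial time.

*Randomized algorithms.* Now (12) holds in expectation. Its left side lies in $[0,\Gamma]$, and $\Gamma$ is polynomially bounded in $\nu$. Average the menus from polynomially many independent runs. By Hoeffding's inequality and convexity, the averaged menu has ratio below $\rho$ at $j^*$, except with exponentially small probability. A union bound over the deletions puts vertex cover in BPP. □
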